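# Overfitting does not change the scaling law of wide networks on hierarchical multi-index targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the excess risk of the global minimizers of a wide two-layer network trained with the square loss and weight decay on a hierarchical multi-index target. Teacher and student have nonnegative readouts and share an activation, which can be any smooth bounded even function with a non-zero second Hermite coefficient. With $n=\alpha d$ samples, weight decay $\lambda$ and feature strengths $a_k$, the risk is $\sum_k\min\{a_k^2,\lambda^2+1/\alpha\}$. For $\lambda\le\alpha^{-1/2}$ this is the Bayes-optimal rate, even when the training error is far below the noise level and almost all of the weight norm is spent on memorization. The trained weights still recover the features and the spectrum of the teacher. This behavior had been predicted heuristically for quadratic networks. Our proof uses disorder chaos to show that the training residuals depend essentially only on the label noise, and a Gaussian integration by parts to convert this into a sharp risk bound.

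## 1 Introduction

Neural scaling laws (Kaplan et al., 2020) are measured on networks that are trained end to end on a single loss. The feature-learning procedures for which optimal scaling laws can be proved look different: they treat the layers separately, or they are regularized enough to ignore the noise. *Does a wide network that just minimizes its training loss follow the optimal scaling law, even when it fits the noise?* Three bodies of work lead to this question.

First, Defilippis et al. (2026) found the optimal rates for recovering the features of a hierarchical multi-index target with strengths $a_k\asymp k^{-\gamma}$. The error decays as $\alpha^{-1+1/(2\gamma)}$, and then as $m_\star/\alpha$ once all $m_\star$ features have emerged. Their network attains these rates by sample splitting, a spectral estimator that discards the bulk of the spectrum, and ridge regression on the retained directions.

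Second, Defilippis et al. (2025) derived a phase diagram for empirical risk minimization (ERM) in diagonal and quadratic networks. It predicts that the optimal exponent survives at arbitrarily small weight decay when $d$ is large. The derivation uses state evolution outside its proven range. It also relies on exact maps to compressed sensing, which other activations lack, and the authors ask how far the picture extends.

Third, the theory of benign overfitting (Bartlett et al., 2020) shows that fitting the noise is compatible with consistency. Optimality is a much stronger property. For example, minimum $\ell_1$-norm interpolation can be consistent, but only at a logarithmic rate (Wang et al., 2022).

We answer the question for a class of non-polynomial activations. Our **main contributions** are:

(i) **The scaling law of ERM at every weight decay.** We prove matching upper and lower bounds, up to logarithms, on the risk of global minimizers. They hold for arbitrary feature strengths, with constants independent of the number of features. The network behaves as if its weight decay were $\max\{\lambda,\alpha^{-1/2}\}$.

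(ii) **Optimality without tuning.** For $\lambda\le\alpha^{-1/2}$ the risk matches a lower bound that holds for all predictors. The weight decay can be an arbitrarily large negative power of $\alpha$, and the training error is then as small as any prescribed power of $\alpha$.

(iii) **Structure of the trained weights.** Neurons specialize to the strong features, and the top of the weight spectrum reproduces the $a_k$. In the overfitting regime the squared weight norm grows like $\sqrt\alpha$, and nearly all of it lies in a bulk of small eigenvalues.

**Further related works —** For quadratic networks, ERM has also been studied by Erba et al. (2025) and Girardin et al. (2026). Ren et al. (2025) and Ben Arous et al. (2025) obtain scaling laws for one-pass SGD with noiseless labels. Nguyen and Barbier (2026) derive Bayes-optimal laws at extensive width by a heuristic cavity argument.

For general activations, the usual risk bounds for norm-controlled networks (Bach, 2017; Klusowski and Barron, 2016) require a norm too small to fit the noise. They are vacuous at norm $\sqrt\alpha$, which is the case of interest here. Our splitting of neurons into those near a teacher direction and the rest comes from super-resolution (Candès and Fernandez-Granda, 2013). It was used for teacher–student networks by Akiyama and Suzuki (2021) and Zhou and Ge (2024).

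Benign overfitting is known for linear models with general norms (Koehler et al., 2021; Barzilai and Shamir, 2026) and for networks classifying nearly orthogonal data (Frei et al., 2022). Self-induced regularization in linear models is surveyed by Bartlett et al. (2021). We know of no earlier rate-optimal regression bound for a non-quadratic network that learns its features and fits the noise.

Two ideas from spin glasses enter the proof. We adapt the argument of Chatterjee (2009) for disorder chaos, resampling data points as Chen and Panchenko (2018) resample clauses. The improved concentration provided by many nearly orthogonal states is due to Subag (2024); see also Huang and Sellke (2023).

## 2 Setting

**Definition 2.1 (Data).** Let $w_1,\dots,w_{m_\star}$ be a uniformly random orthonormal family in $\mathbb R^d$. Let $a_1\ge\dots\ge a_{m_\star}>0$ satisfy $\sum_ka_k^2=1$. We observe $n$ independent samples
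$$y_i=f_\star(x_i)+\sqrt\Delta\,\xi_i,\qquad f_\star(x)=\sum_{k=1}^{m_\star}a_k\,\sigma(w_k\cdot x),$$
with $x_i\sim\mathcal N(0,I_d)$, $\xi_i\sim\mathcal N(0,1)$ and $\Delta>0$. As in Defilippis et al. (2026), we let $n,d\to\infty$ with $n/d\to\alpha$, keeping the other parameters of the data and the weight decay fixed.

Write $\sigma_j=\mathbb E[\sigma(z)\mathrm{He}_j(z)]$ for $z\sim\mathcal N(0,1)$.

**Assumption 2.2.** The activation $\sigma$ is even, $\sigma_0=0$ and $\sigma_2\ne0$. The function $\sigma$, its first four derivatives and $t\mapsto t\sigma''(t)$ are bounded.

Examples are the centered versions of $\tanh^2t$, $1-e^{-t^2}$ and $t^2/(1+t^2)$.

**Definition 2.3 (Trained network).** For $W\in\mathbb R^{m\times d}$ with rows $v_j$ and any width $m\ge n+1$, let
$$f(x;W)=\sum_{j=1}^m\|v_j\|^2\,\sigma\Big(\frac{v_j\cdot x}{\|v_j\|}\Big).$$
We denote by $\hat W$ any global minimizer, chosen measurably from the data, of
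$$\frac1{2n}\sum_{i=1}^n\big(y_i-f(x_i;W)\big)^2+\lambda\|W\|_F^2 .$$
Its excess risk is $R_{\rm ERM}=\mathbb E[(f(x;\hat W)-f_\star(x))^2]$.

This is the parametrization of Ren et al. (2025). For $\sigma(t)=t^2-1$ it would give the quadratic network of Defilippis et al. (2025). It is equivalent to unit-norm first-layer weights with a nonnegative readout and an $\ell_1$ penalty. The student knows neither $m_\star$ nor the $a_k$.

Our rates are expressed through
$$\mathsf r(\tau)=\sum_{k=1}^{m_\star}\min\{a_k^2,\tau\},\qquad L=10+\log(\alpha/\lambda).$$
Throughout, $c,C>0$ depend only on $\sigma$ and $\Delta$.

## 3 Main results

### 3.1 A lower bound for all predictors

Defilippis et al. (2026) bound the error in recovering the features. We need the corresponding benchmark for prediction (proof in Appendix A).

**Theorem 3.1.** Under Assumption 2.2, every predictor $\hat f$ computed from the data, even with knowledge of the $a_k$, satisfies
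$$\liminf_{d\to\infty}\mathbb E[(\hat f(x)-f_\star(x))^2]\ge c\,\mathsf r(1/\alpha).$$

### 3.2 The scaling law of empirical risk minimization

The next theorem is our main result (proof in Appendix B).

**Theorem 3.2.** Under Assumption 2.2, for all $\alpha\ge2$, $\lambda\in(0,1]$, $m_\star$ and $(a_k)$,
$$L^{-C}\,\mathsf r\Big(\lambda^2+\frac1\alpha\Big)\le\liminf_{d\to\infty}R_{\rm ERM}\le\limsup_{d\to\infty}R_{\rm ERM}\le L^{C}\,\mathsf r\Big(\lambda^2+\frac1\alpha\Big).$$

Evaluating $\mathsf r$ for a power law gives four regimes.

**Corollary 3.3.** Let $a_k\asymp k^{-\gamma}$ with $\gamma>1/2$, and let $\alpha^{-A}\le\lambda\le1$ for a fixed $A$. Up to powers of $\log\alpha$,
$$R_{\rm ERM}\asymp\begin{cases}\alpha^{-1+1/(2\gamma)},&\lambda\le\alpha^{-1/2},\ \ \alpha\le m_\star^{2\gamma},\\ m_\star/\alpha,&\lambda\le\alpha^{-1/2},\ \ \alpha\ge m_\star^{2\gamma},\\ \lambda^{2-1/\gamma},&\lambda\ge\alpha^{-1/2},\ \ \lambda\ge m_\star^{-\gamma},\\ m_\star\lambda^2,&\lambda\ge\alpha^{-1/2},\ \ \lambda\le m_\star^{-\gamma}.\end{cases}$$
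The first two rates are Bayes-optimal.

These are the exponents predicted for quadratic networks by Defilippis et al. (2025). Since small $\lambda$ enters Theorem 3.2 only through $L$, the optimal exponent persists down to $\lambda=\exp(-\alpha^{o(1)})$.

### 3.3 Memorization, spectrum and specialization

Let $S_\star=\sum_ka_kw_kw_k^\top$. Let $\hat w_k$ be the sum of $\|\hat v_j\|\hat v_j$ over the neurons within $45^\circ$ of $\pm w_k$, each oriented towards $w_k$.

**Theorem 3.4.** In the setting of Theorem 3.2:

(i) With probability tending to one, the mean squared training error is at most $L^C\lambda\sqrt\alpha$. If $\lambda\sqrt\alpha\le L^{-2C}$, then also $c\sqrt\alpha\le\|\hat W\|_F^2\le L^C\sqrt\alpha$.

(ii) We have
$$\limsup_{d\to\infty}\mathbb E\Big[\|\hat W^\top\hat W-S_\star\|_F^2+\sum_k\|\hat w_k-a_kw_k\|^2\Big]\le L^C\,\mathsf r\Big(\lambda^2+\frac1\alpha\Big).$$

Consider a power-law target in the overfitting regime, and set $k_\alpha=\alpha^{1/(2\gamma)}$. By the Hoffman–Wielandt inequality, the ordered eigenvalues of $\hat W^\top\hat W$ estimate $(a_1,\dots,a_{m_\star},0,\dots)$ in squared $\ell_2$ distance at the rate of Corollary 3.3. Up to logarithms, the top $k_\alpha$ eigenvalues sum to at most $\sqrt{k_\alpha}$, whereas the trace is of order $\sqrt\alpha$. The bulk therefore holds almost all of the weight norm.

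**Remark 3.5 (Why overfitting costs nothing).** The correlation between the residuals and a neuron is a spin-glass Hamiltonian in the direction of that neuron. Optimality forces its maximum to be at most $\lambda$. By chaos, this Hamiltonian has many nearly orthogonal near-maximizers, and the $n$ residuals cannot be adapted to the inputs so as to lower all of them. The residuals are therefore close to a function of the label noise alone. On the other hand, moving an input $x_i$ changes the optimal loss in the same way as shifting its noise along the gradient of $f(\cdot\,;\hat W)-f_\star$. If the residuals do not respond to the inputs, this gradient must be small.

## 4 Conclusion and limitations

For the models studied here, the optimal scaling law needs no spectral initialization, no choice of width and no tuned regularization. It is a property of the global minimizers of the training loss, including those that memorize the noise.

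The theorem does not say that gradient descent finds these minimizers. It requires a common activation and nonnegative readouts, whereas Defilippis et al. (2026) allow unknown and distinct link functions. The bounds lose logarithmic factors and exclude $\lambda=0$. Finally, we send $d\to\infty$ first, so we do not see the harmful overfitting predicted for quadratic networks as $n$ approaches $d^2$.

## Appendix A. Proof of Theorem 3.1

In all appendices we take $\Delta=1$. Other values only change constants.

Let $\hat S$ be the projection of $\sigma_2^{-1}\mathbb E_x[\hat f(x)(xx^\top-I)]$ onto the unit Frobenius ball, which contains $S_\star$. Projecting $\hat f-f_\star$ onto Hermite degree two shows that the risk is at least
$$\frac{\sigma_2^2}2\,\mathbb E\|\hat S-S_\star\|_F^2\ge\frac{\sigma_2^2}2\sum_k\epsilon_k^2,\qquad\epsilon_k^2:=\mathbb E\|(\hat S-S_\star)w_k\|^2 .$$

Given the other features, $w_k$ is uniform on the sphere of their orthogonal complement. Let $\Pi$ be the projector onto this space and $d'=d-m_\star+1$. On that sphere, $\varphi(w)=w^\top\hat Sw$ has Laplacian $2\operatorname{tr}(\Pi\hat S)-2d'\varphi(w)$. Its gradient at $w_k$ has norm at most $2\|(\hat S-S_\star)w_k\|$.

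The gradient of the log-likelihood at $w_k$ is a projection of $a_k\sum_i\xi_i\sigma'(w_k\cdot x_i)x_i$, so its second moment is at most $Ca_k^2nd$. Integration by parts against the posterior gives
$$d'\,\mathbb E\varphi(w_k)\le\sqrt d+Ca_k\sqrt{nd}\,\epsilon_k .$$
Since $\mathbb E\varphi(w_k)\ge a_k-\epsilon_k$, we obtain $\liminf\epsilon_k\ge a_k/(1+Ca_k\sqrt\alpha)$. Squaring and summing proves the theorem. ∎

## Appendix B. Proof of Theorems 3.2 and 3.4

### B.1 Conventions and duality

We condition on the teacher. We write $A\lesssim A'$ for $A\le L^CA'$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on everything except $d$. Unless stated otherwise, inequalities between random quantities hold with probability tending to one, up to an additive $o(1)$.

Let $X$ be the input matrix, $P_n$ the average over the samples, and $P$ the expectation over a fresh input. The corresponding $L^2$ norms are $\|\cdot\|_n$ and $\|\cdot\|_P$, and $\langle q,v\rangle_n=P_n[qv]$. The norm $\|\cdot\|_{L^2}$ refers to the randomness of the data, with the Frobenius norm on matrices. Set
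$$\kappa=\min\{1/\lambda,\sqrt\alpha\},\qquad\varepsilon^2=\mathsf r(\kappa^{-2}),\qquad K=\#\{k:a_k\ge1/\kappa\}.$$
Then $\varepsilon^2\asymp\mathsf r(\lambda^2+1/\alpha)$, $1/\kappa\le\varepsilon\le1$ and $\sqrt K\le\kappa\varepsilon$.

For a unit vector $u$ let $\phi_u(x)=\sigma(u\cdot x)$. For a measure $\mu\ge0$ on the sphere, with mass $|\mu|$, let $f_\mu=\int\phi_u\,d\mu$ and $S_\mu=\int uu^\top d\mu$. A network corresponds to $\mu=\sum_j\|v_j\|^2\delta_{v_j/\|v_j\|}$, and its objective divided by $\lambda$ is
$$\mathcal L(\mu)=\frac1{2\lambda}\|y-f_\mu\|_n^2+|\mu| .$$
By Carathéodory's theorem, $\mathcal L$ has a minimizer with at most $n+1$ atoms. Hence the measure $\hat\mu$ of $\hat W$ minimizes $\mathcal L$ over all measures. Permuting the samples at random before choosing $\hat W$ does not change its law, so we may treat the samples as exchangeable. Put
$$\hat f=f_{\hat\mu},\quad e=\hat f-f_\star,\quad B=|\hat\mu|,\quad S=S_{\hat\mu}=\hat W^\top\hat W,\quad\mu_\star=\sum_ka_k\delta_{w_k},\quad p_i=\frac{y_i-\hat f(x_i)}\lambda .$$

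Comparison with $\mu=0$ gives $B\le\|y\|_n^2/(2\lambda)$ and $\|p\|_n\le\|y\|_n/\lambda$. Thus $B$, $p_i$, $\sup|e|$ and $\sup\|\nabla e\|$ have all moments $O(1)$. This lets us take expectations of inequalities that hold with probability tending to one.

For $q,v\in\mathbb R^n$ define
$$H_q(u)=\langle q,\phi_u\rangle_n,\qquad G(q)=\max_{\|u\|=1}H_q(u),\qquad J(q;v)=\langle q,v\rangle_n-\frac\lambda2\|q\|_n^2 .$$
The optimality conditions say that $G(p)\le1$ and that $H_p=1$ on the support of $\hat\mu$. Using also $\|v\|_n^2/(2\lambda)\ge J(q;v)$, we get, for every $q$,
$$J(p;y)=\mathcal L(\hat\mu)\ge J(q;y)+\int(1-H_q)\,d\hat\mu .\tag{1}$$
In particular, $p$ is the projection of $y/\lambda$ onto the convex set $\{G\le1\}$.

For deterministic $q$, let $\bar G(q)=\mathbb E_XG(q)$, and define
$$\bar N(v)=\max\{J(q;v):\bar G(q)\le1\}.$$
Both functions are deterministic, convex and invariant under permutations of the coordinates. By Jensen's inequality and $\sigma_0=0$, multiplying a coordinate of $q$ by a number in $[0,1]$ does not increase $\bar G(q)$.

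Only even degrees $j\ge2$ appear in $\sigma$, and $(u\cdot u')^j\le(u\cdot u')^2$. The Hermite expansion therefore gives, for $\mu\ge0$,
$$\|f_\mu\|_P+\|\nabla f_\mu\|_P\le C\|S_\mu\|_F .\tag{2}$$

### B.2 Adapting to the inputs cannot lower the maximum

**Lemma B.1.** For every fixed $R$, $\sup_{\|q\|_n\le R}(\bar G(q)-G(q))\to0$ in probability. In particular, $\bar G(p)\le1+o(1)$.

*Proof.* Both $G$ and $\bar G$ are $\|\sigma\|_\infty$-Lipschitz for the norm $P_n|q|$. Clipping $q$ at level $R'$ moves it by at most $R^2/R'$ in this norm. It is therefore enough to treat a cube $[-R,R]^n$. All estimates below are uniform in $q$ on this cube.

*Step 1: chaos.* Fix $\beta>0$. Obtain $X'$ from $X$ by keeping each row with probability $t$ and resampling it otherwise. Let $H,H'$ be the functions $nH_q$ built on $X,X'$. With $du$ the uniform probability on the sphere, define for $\theta\ge0$
$$\Psi(t,\theta)=\mathbb E\log\iint\exp\big(\beta H(u)+\beta H'(u')+\theta d\,(u\cdot u')^2\big)\,du\,du' .$$
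Let $\langle\cdot\rangle$ be the associated Gibbs average, with independent replicas $(u^j,u'^j)$. Then
$$\partial_t\Psi=\sum_i\big(\varphi_i(1)-\varphi_i(0)\big),\qquad\varphi_i(s)=\mathbb E F_i(x,x'),\qquad F_i=\log\big\langle e^{\beta q_i(\sigma(u\cdot x)+\sigma(u'\cdot x'))}\big\rangle_{-i}.$$
Here $\langle\cdot\rangle_{-i}$ omits row $i$, and $x,x'$ are fresh standard Gaussian vectors with correlation $s$.

Since $\sigma$ is even, $\varphi_i$ is even and $\varphi_i'(0)=0$. Gaussian interpolation gives $\varphi_i''=\mathbb E(\nabla_x\cdot\nabla_{x'})^2F_i$. This is a sum of a bounded number of tilted Gibbs averages of the form
$$\big\langle(\text{bounded function})\,(u^{j_1}\cdot u'^{j_2})(u^{j_3}\cdot u'^{j_4})\big\rangle .$$
As $\sigma$ is bounded, the tilted measure has bounded density with respect to $\langle\cdot\rangle$. Hence
$$\partial_t\Psi\le O(n)\,\mathbb E\big\langle(u^1\cdot u'^1)^2+(u^1\cdot u'^2)^2\big\rangle .$$

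The second overlap term is at most the first. Indeed, replacing the Gibbs measure by the product of its marginals preserves the mean of $H+H'$ and does not decrease the entropy. By the Gibbs variational principle it cannot increase the mean of $(u\cdot u')^2$ when $\theta>0$. At $\theta=0$ the two measures coincide.

So $\partial_t\Psi\le C_1\partial_\theta\Psi$ with $1\le C_1=O(1)$, and therefore $\Psi(t,\theta)\le\Psi(0,\theta+C_1t)$. Let $t_0=1/(8C_1)$ and $\Phi(t)=\mathbb E\langle(u\cdot u')^2\rangle$ at $\theta=0$. The value $\Psi(t,0)$ does not depend on $t$. At $t=\theta=0$, the vectors $u,u'$ are independent and uniform after averaging over the data. Jensen's inequality, used twice, gives
$$\frac d8\,\Phi(t_0)\le\Psi(t_0,\tfrac18)-\Psi(t_0,0)\le\Psi(0,\tfrac14)-\Psi(0,0)\le\log\iint e^{d(u\cdot u')^2/4}\,du\,du'\le\log\sqrt2 .$$
The Hoeffding decomposition of the matrix $\langle uu^\top\rangle$ in the rows of $X$ shows that $\Phi(t)=\sum_jc_jt^j$, with $c_j\ge0$ and $\sum_jc_j\le1$. Thus $\Phi(t)\le t_0^{-j}\Phi(t_0)+t^j$ for all $j$, and $\Phi(t)\to0$ for every $t<1$.

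*Step 2: a spread-out near-maximizer.* Let $\nu$ be the conditional expectation, given $X$, of the Gibbs measure of $\beta H'$. Then $\mathbb E\|S_\nu\|_F^2=\Phi(t^2)\to0$. Since $\sigma_0=0$, we have $\mathbb E\int H\,d\nu=t\,\mathbb E\langle H'\rangle$.

The function $H'$ is $CR\sqrt n\|X'\|_{\rm op}$-Lipschitz, and a cap of radius $1/\beta$ has measure at least $(3\beta)^{-d}$. So
$$\mathbb E\langle H'\rangle\ge\beta^{-1}\mathbb E\log\int e^{\beta H'}du\ge n\bar G(q)-n\,C(1+R)\frac{\log(3\beta)}\beta .$$
Define $G_\eta(q)$ as the maximum of $\int H_q\,d\nu$ over probability measures with $\|S_\nu\|_{\rm op}\le\eta$. Letting $d\to\infty$, then $t\to1$ and $\beta\to\infty$, we get $\mathbb EG_\eta(q)\ge\bar G(q)-o(1)$ for every fixed $\eta>0$.

*Step 3: union bound.* If $\|S_\nu\|_{\rm op}\le\eta$, then $\|\int\sigma'(u\cdot x)u\,d\nu\|\le C\sqrt\eta$ for all $x$. Hence $G_\eta(q)$ is $CR\sqrt{\eta/n}$-Lipschitz in $X$. Since $G\ge G_\eta$, for large $d$,
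$$\mathbb P\big(G(q)<\bar G(q)-2\delta\big)\le\exp\big(-cn\delta^2/(R^2\eta)\big).$$
A grid of mesh $\delta$ in the cube has at most $(3R/\delta)^n$ points. Taking $\eta$ small enough proves the lemma. ∎

### B.3 A priori bounds

**Lemma B.2.** Uniformly over $\|q\|_n\le R$, sets $I\subset[n]$ with $|I|\ge d$, and $0\le\theta\le c$,
$$\bar G(q)\ge\bar G(q1_{I^c})+c\,\theta\sqrt{d/|I|}\;P_n[|q|1_I]-C\theta^2\frac{\|q1_{I^c}\|_n}{\sqrt\alpha}-o(1).$$

*Proof.* Let $u_0$ maximize $H_{q1_{I^c}}$, and choose it independently of the rows in $I$. Put
$$t_i=u_0\cdot x_i,\qquad s_i=\operatorname{sign}(q_i)\operatorname{sign}\sigma'(t_i)\in\{\pm1\},\qquad g=|I|^{-1/2}\sum_{i\in I}s_i(x_i-t_iu_0).$$
Given the other rows and the $t_i$, the vector $g$ is standard Gaussian on $u_0^\perp$. We evaluate $H_q$ at $u=u_0\cos\theta+(g/\|g\|)\sin\theta$. Below, $Z$ is an independent standard Gaussian variable.

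For $i\in I$, conditionally on $g$ and $t_i$, the variable $x_i\cdot g/\|g\|$ is Gaussian with mean $s_i\|g\|/\sqrt{|I|}$ and variance $1-1/|I|$. Therefore
$$\mathbb E\sigma(u\cdot x_i)=\mathbb E\sigma\big(t_i\cos\theta+Z\sin\theta+s_i\sqrt{d/|I|}\sin\theta\big)+o(1).$$
By Taylor expansion and $\sigma_0=0$, the product of this quantity with $\operatorname{sign}(q_i)$ is at least $\sqrt{d/|I|}\,(\mathbb E|\sigma'(Z)|-C\theta)\sin\theta-o(1)$.

For $i\notin I$, averaging over $g$ replaces $\sigma(u\cdot x_i)$ by $\tilde\sigma(t_i)$, with an error that is $o(1)$ on average. Here $\tilde\sigma(t)=\mathbb E\sigma(t\cos\theta+Z\sin\theta)$. The function $\sigma-\tilde\sigma$ is centered, and it is $C\theta^2$-Lipschitz by Assumption 2.2. Lemma C.1(a) bounds the resulting loss. ∎

Apply the lemma to $q1_I$, first enlarging $I$ if $|I|<d$. This shows that $\bar G(q)\le1+o(1)$ implies $P_n[|q|1_I]\le C\sqrt{1+|I|/d}$ for all $I$. Combining this with Lemma B.1 and with $\|p\|_n\le C/\lambda$, we get
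$$P_n[|p|1_I]\le C\kappa\sqrt{P_n(I)+1/\alpha}\qquad\text{for all }I\subset[n].\tag{3}$$

The labels are sub-Gaussian with parameter $C$. Splitting at $|y_i|=CL$, and using Cauchy–Schwarz above this level, gives
$$B\le\mathcal L(\hat\mu)\le\langle p,y\rangle_n\lesssim\kappa .$$
The same argument gives $\bar N(\xi)\lesssim\kappa$. By Lemma C.1(a), $q=c\kappa\xi$ is admissible in the definition of $\bar N$. So
$$c\kappa\le\bar N(\xi)\lesssim\kappa .\tag{4}$$

*Proof of Theorem 3.4(i).* The training error is at most $2\lambda\mathcal L(\hat\mu)\lesssim\lambda\sqrt\alpha$. When it is at most $1/10$, Lemma C.1(a) gives $1/2\le\langle\xi,\hat f\rangle_n\le CB/\sqrt\alpha$. ∎

Next, $\|\hat f\|_n\le2\|y\|_n\le C$, so Lemma C.1(a), extended to $|\hat f|$ by contraction, gives $P|\hat f|\le C+L^C\kappa/\sqrt\alpha\lesssim1$. The polynomial $Q(x)=(x^\top Sx-\operatorname{tr}S)/\|S\|_F$ has exponential tails and satisfies $P[\hat fQ]=\sigma_2\|S\|_F$. Splitting at $|Q|=CL$ and using $|\hat f|\le CB$, we obtain
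$$\|S\|_F\lesssim1,\qquad\|e\|_P\lesssim1,\tag{5}$$
where the second bound follows from (2).

### B.4 One matrix controls the risk

A bounded non-constant function is not a polynomial, so $\sigma_\ell\ne0$ for some even $\ell\ge4$. Define
$$\chi(x)=\Big(x,\ \Big(\tfrac{\mathrm{He}_{\ell-1}(w_k\cdot x)}{\sqrt{(\ell-1)!}}\Big)_{k\le m_\star}\Big),\qquad\Theta=P[\nabla e\,\chi^\top],\qquad\rho=\|\Theta\|_F .$$
The coordinates of $\chi$ are orthonormal polynomials of degree less than $\ell$. Hence $\rho\le\sqrt\ell\,\|e\|_P\lesssim1$.

Write $u_k=u\cdot w_k$, and consider the disjoint caps $\mathcal C_k=\{u:u_k>1/\sqrt2\}$. By evenness we may assume that $\hat\mu(-\mathcal C_k)=0$. Let $\tilde u=u-w_k$ on $\mathcal C_k$, and $\tilde u=u$ outside the caps. Set
$$r_k=\hat\mu(\mathcal C_k)-a_k,\qquad t_k=\int_{\mathcal C_k}\tilde u\,d\hat\mu,\qquad s_k=\int_{\mathcal C_k}\|\tilde u\|^2d\hat\mu,\qquad\tilde S=\int\tilde u\tilde u^\top d\hat\mu .$$

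**Lemma B.3.** Deterministically,
$$\|S-S_\star\|_F^2+\sum_k\big(r_k^2+\|t_k\|^2+s_k^2\big)+\|\tilde S\|_F^2+\|e\|_P^2\le C\rho^2 .$$

*Proof.* The first block of $\Theta$ is $\sigma_2(S-S_\star)$. Its other columns are a fixed non-zero multiple of
$$\eta_k=\int u_k^{\ell-1}u\,d\hat\mu-a_kw_k .$$
Hence $b_k:=\int(u_k^2-u_k^\ell)\,d\hat\mu=w_k^\top(S-S_\star)w_k-w_k\cdot\eta_k$ satisfies $\sum_kb_k^2\le C\rho^2$.

The integrand of $b_k$ is at least $\|\tilde u\|^2/4$ on $\mathcal C_k$, and at least $u_k^2/2$ on the rest of the support. So $s_k\le4b_k$ and $\|\eta_k-r_kw_k-t_k\|\le Cb_k$. Since $w_k\cdot t_k=-s_k/2$, this bounds $r_k$ and $t_k$. The bound on $\tilde S$ follows from
$$\tilde S=S-S_\star-\sum_k\big(r_kw_kw_k^\top+t_kw_k^\top+w_kt_k^\top\big).$$

Finally, $\|e\|_P^2=\sum_j\sigma_j^2\|T_j\|^2/j!$, where $T_j=\int u^{\otimes j}d(\hat\mu-\mu_\star)$. Write $u=w+\tilde u$, with $w=w_k$ on $\mathcal C_k$ and $w=0$ elsewhere, and expand the tensor power. By orthogonality of the $w_k$, the terms with at most one factor $\tilde u$ contribute at most $Cj\rho$.

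Group the other terms by the positions of their first two factors $\tilde u$. Up to a permutation of the factors, each group is $\int\tilde u\otimes\tilde u\otimes Z(u)\,d\hat\mu$ with $\|Z\|\le1$. Its squared norm is at most $\iint(\tilde u\cdot\tilde u')^2d\hat\mu\,d\hat\mu=\|\tilde S\|_F^2$. Thus $\|T_j\|\le Cj^2\rho$. Since $\sigma^{(4)}$ is bounded, $\sum_jj^4\sigma_j^2/j!<\infty$. ∎

Since $\hat w_k-a_kw_k=r_kw_k+t_k$, the upper bound in Theorem 3.2 and Theorem 3.4(ii) both follow from
$$\|\rho\|_{L^2}\lesssim\varepsilon .\tag{6}$$
By (5), this holds if $\varepsilon\ge L^{-C_0}$. **Until the end of Section B.7 we assume $\varepsilon\le L^{-C_0}$, with $C_0$ large.** In particular $\sqrt\alpha\ge L^{C_0}$. Define the error scale $\vartheta$ by
$$\vartheta^2=\varepsilon(\varepsilon+\rho).$$

We record one more consequence of Lemma B.3. For any vector-valued function $F$ on the sphere with $\|F\|\le1$,
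$$\Big\|\int u\,F(u)^\top d(\hat\mu-\mu_\star)\Big\|_F\le C(1+\rho)+\sqrt{B\|\tilde S\|_{\rm op}}\lesssim\kappa\vartheta .\tag{7}$$
The first term bounds the contribution of $w$, by orthogonality. The second bounds that of $\tilde u$, because $\int\|A^\top\tilde u\|\,d\hat\mu\le(B\operatorname{tr}A^\top\tilde SA)^{1/2}$ for any matrix $A$. In particular, $\sup_x\|\nabla e(x)\|\lesssim\kappa\vartheta$.

### B.5 The residuals are close to a function of the noise

We first construct a regular vector $q$ to use in (1).

**Lemma B.4.** There is a vector $q$, depending only on $\xi$, such that
$$\bar G(q)\le1,\qquad\|q\|_\infty\lesssim\alpha,\qquad\|q\|_n\lesssim\sqrt\alpha,\qquad\bar N(\xi)-J(q;\xi)\lesssim\alpha^{-1/2}.$$

*Proof.* Let $q^0$ attain $\bar N(\xi)$. Shrinking a coordinate preserves the constraint, so $|q_i^0|\le|\xi_i|/\lambda$. If $\lambda\ge1/\alpha$, take $q_i=q_i^01\{|\xi_i|\le L\}$.

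Suppose $\lambda<1/\alpha$. Let $I$ index the $d$ largest $|q_i^0|$, and put $q=q^01_{I^c}$ and $b=P_n[|q^0|1_I]$. By the bound preceding (3), $b\le C$, and the $j$-th largest $|q^0_i|$ is at most $Cn/\sqrt{jd}$ for $j\ge d$. So $\|q\|_\infty\le C\alpha$ and $\|q\|_n^2\le C\alpha L$. Splitting at $|\xi_i|=L$ gives
$$J(q;\xi)\ge\bar N(\xi)-Lb-1/\alpha .$$

Lemma B.2 with $\theta=cb/L$ gives $\bar G(q)\le1-\eta+o(1)$, where $\eta=c'b^2/L\le1/2$. Thus $(1+\eta)q$ is admissible up to $o(1)$, and by (4),
$$\bar N(\xi)-J(q;\xi)\ge\eta\big(\langle q,\xi\rangle_n-2\lambda\|q\|_n^2\big)\ge c\,\eta\sqrt\alpha .$$
The last two displays force $b\lesssim\alpha^{-1/2}$. ∎

We also need a smoothness property of $\bar N$. Suppose the pairs $(\xi_i,h_i)$ are i.i.d. with a law independent of $d$. Suppose that, given $\xi_i$, the variable $h_i$ is a sum of independent centered terms bounded by constants $b_1,b_2,\dots$. Then
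$$\bar N(\xi+h)-\bar N(\xi)\lesssim\kappa\sum_kb_k^2 .\tag{8}$$

To see this, note that a centered variable bounded by $b_k$ is dominated in the convex order by $\pm b_k$ with a random sign, and hence by $\mathcal N(0,\pi b_k^2/2)$. So $\mathbb E\bar N(\xi+h)\le\mathbb E\bar N(s\xi)$ with $s^2=1+\frac\pi2\sum_kb_k^2$. Moreover $\bar N(sv)\le s^2\bar N(v)$, because $J(q;sv)=s^2J(q/s;v)$. The function $\bar N$ is symmetric and is $2R/\lambda$-Lipschitz on $\{\|v\|_n\le R\}$. Empirical laws converge in $W_2$, so both terms of (8) concentrate around their means. Now (8) follows from (4).

**Lemma B.5.** $\bar N(\xi)-J(p;\xi)\lesssim\kappa\vartheta^2$.

*Proof.* Take $q$ from Lemma B.4. It is independent of $X$, so $G(q)\le1+o(1)$, $H_q(w_k)=o(1)$ and $\langle q,f_\star\rangle_n=o(1)$.

On the sphere, $H_q$ equals the centered process $H_q-\mathbb E_XH_q$, which is defined on all of $\mathbb R^d$. Expand the latter at $w_k$. Apply Lemma C.1(b) to $\sigma'(z_k)s$ and to
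$$r^{-2}\big[\sigma(z_k+rs)-\sigma(z_k)-r\sigma'(z_k)s\big]$$
for the dyadic values $r\in[1/d,1]$. This yields vectors $h_k$ with $\|h_k\|\lesssim1$ such that $H_q(u)\le h_k\cdot\tilde u+L^C\|\tilde u\|^2$ on $\mathcal C_k$. Keeping only the caps $k\le K$ and using Lemma B.3,
$$\int(1-H_q)\,d\hat\mu\ge\sum_{k\le K}a_k-L^C\sqrt K\,\rho .$$

Let $f_>=\sum_{k>K}a_k\phi_{w_k}$. Since $G(p)\le1$, we have $J(p;y)\le J(p;\xi+f_>)+\sum_{k\le K}a_k$. Inserting these bounds in (1) gives
$$J(p;\xi+f_>)\ge\bar N(\xi)-L^C\kappa\vartheta^2 .$$
By Lemma B.1 and (8),
$$J(p;\xi+2f_>)\le\bar N(\xi+2f_>)\le\bar N(\xi)+L^C\kappa\varepsilon^2 .$$
We conclude with the identity $J(p;\xi)=2J(p;\xi+f_>)-J(p;\xi+2f_>)$. ∎

Let $\psi(t)=\mathbb E[p_1\mid\xi_1=t]$. Since $p$ is a projection of $y/\lambda$, the function $\psi$ is nondecreasing and $1/\lambda$-Lipschitz.

For a constant $R\ge2$, let $\Omega$ be a smooth cutoff equal to one on $[-R,R]$ and supported in $\mathcal W=[-R-1,R+1]$, with $0\le\Omega\le1$ and $|\Omega'|\le2$. Put $\omega(t)=t\,\Omega(t)-\Omega'(t)$.

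**Lemma B.6.** For a large enough $R$, depending only on $\sigma$,
$$\sup_{\mathcal W}|\psi|\le C\kappa,\qquad\bar\omega:=\mathbb E[\omega(\xi_1)\psi(\xi_1)]\ge c\kappa,\qquad P_n\big[1_{\mathcal W}(\xi)\,|p-\psi(\xi)|\big]\lesssim\kappa\vartheta .$$

*Proof.* The first bound follows from monotonicity and $\mathbb E|\psi(\xi_1)|\le\mathbb E|p_1|\le C\kappa$.

Lemma B.5 and (4) give $\langle p,\xi\rangle_n\ge J(p;\xi)\ge c\kappa$. Also $|\omega(t)-t|\le2|t|1\{|t|>R\}$. Apply (3) to the level sets of $|\xi|$ up to height $L$, and Cauchy–Schwarz beyond. This gives
$$P_n\big[|p\,\xi|\,1\{|\xi|>R\}\big]\le C\kappa\big(Re^{-R^2/4}+L/\sqrt\alpha\big).$$
The second bound follows for $R$ large.

For the third, partition $\mathcal W$ into finitely many bins of length at most $\delta=\lambda/\alpha$. We first show that bin averages of $p$ concentrate. Let $h_i$ indicate that $\xi_i$ lies in a given bin, and let $N(v)$ be the minimum of $\mathcal L$ with labels $v$. Then
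$$0\le N(y+th)-N(y)-t\langle p,h\rangle_n\le t^2/(2\lambda).$$
Replacing one sample changes $N(y+th)$ by $O(1/n)$ in $L^2$, so its variance is $O(1/n)$ by the Efron–Stein inequality. Letting $t\to0$ slowly gives $\langle p,h\rangle_n=\mathbb E[p_1h_1]+o(1)$. The average of $p$ over a bin is therefore within $1/\alpha$ of the values of $\psi$ on that bin.

In each bin, set $\zeta_i=1$ on the half of the samples with the largest $p_i$ and $\zeta_i=-1$ on the other half. Set $\zeta_i=0$ for a leftover median and outside $\mathcal W$. The mean absolute deviation from the mean is at most twice that from the median, so
$$P_n\big[1_{\mathcal W}(\xi)|p-\psi(\xi)|\big]\le2\langle p,\zeta\rangle_n+1/\alpha .$$

Let $\zeta_i'$ be $1_{\mathcal W}(\xi_i)$ times an independent random sign. A permutation within the bins carries $\zeta$ to $\zeta'$ except on $o(n)$ indices, and it moves each $\xi_i$ by at most $\delta$. Hence Lemma B.1, Lemma B.5 and (8) give, for each fixed $t\le1$,
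$$t\langle p,\zeta\rangle_n=J(p;\xi+t\zeta)-J(p;\xi)\le\bar N(\xi+t\zeta')+C/\alpha-J(p;\xi)\lesssim\kappa(t^2+\vartheta^2).$$
This holds simultaneously for the finitely many dyadic $t\in[\varepsilon,1]$. Choose $t\in[\vartheta,2\vartheta]$. ∎

**Lemma B.7.** We have $\|\nabla e\|_n\lesssim1$. Moreover, define
$$Y_i=1_{\mathcal W}(\xi_i)\,|p_i-\psi(\xi_i)|\,\big(1+\|\nabla e(x_i)\|\big).$$
There is $T_0\lesssim1$ such that, for every $T\ge T_0$,
$$P_nY\lesssim\kappa\,(T\vartheta+\rho/T),\tag{9}$$
with an implied factor independent of $T$.

*Proof.* Let $F(x)=\int\tilde u\,\sigma'(u\cdot x)\,d\hat\mu$. By orthogonality of the $w_k$, both $\nabla e$ and $\nabla\hat f$ are everywhere within $C(1+\rho)$ of $F$.

The map $\nabla\hat f$ is $C\|S\|_{\rm op}$-Lipschitz. By (2), (5) and Gaussian concentration, $P(\|F\|>t/4)\le1/\alpha$ for all $t\ge T_0$, for a suitable $T_0\lesssim1$.

Now $\|F\|^2=\iint(\tilde u\cdot\tilde u')\,\sigma'(u\cdot x)\sigma'(u'\cdot x)\,d\hat\mu\,d\hat\mu$ is a mixture with total variation at most $B\|\tilde S\|_F\lesssim\sqrt\alpha\,\rho$. Lemma C.2 gives
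$$P_n(\|\nabla e\|>t)\lesssim\rho^2t^{-4}+1/\alpha\qquad(t\ge T_0).$$
The left side vanishes for $t>L^C\kappa\vartheta$, by (7). Integrating proves the first claim.

For the second, write $\|\nabla e\|\le T+\int_T^\infty1\{\|\nabla e\|>t\}\,dt$. Use Lemma B.6 for the constant term. For the integral, use $|\psi|\le C\kappa$ on $\mathcal W$ and apply (3) to each level set. ∎

### B.6 Stability

Let $D=(X,\xi)$ and $D^s=D\cos s+D'\sin s$, where $D'$ is an independent copy. Call a vector-valued function $F(D)$, bounded in $L^2$, *stable* if
$$\lim_{s\to0}\limsup_{d\to\infty}\mathbb E\|F(D)-F(D^s)\|^2=0 .$$
By the Hermite expansion, this is equivalent to $\lim_{j\to\infty}\limsup_d\|F-\Pi_jF\|_{L^2}=0$, where $\Pi_j$ projects onto polynomials of degree at most $j$. It implies the same limit when only some of the coordinates are perturbed.

Let $\mathcal L^-(\mu)=\frac1{2\lambda}\sum_{i\ge2}(y_i-f_\mu(x_i))^2+n|\mu|$. The cost of adding the first sample is
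$$U(x_1,\xi_1)=n\min\mathcal L-\min\mathcal L^- .$$
This function is nonnegative, locally Lipschitz and convex in $\xi_1$, and all its moments are $O(1)$. Using $\hat\mu$ as a competitor gives
$$U(x',\xi_1)-U(x_1,\xi_1)\le-p_1\big(e(x')-e(x_1)\big)+\frac1{2\lambda}\big(e(x')-e(x_1)\big)^2,\tag{10}$$
and a similar inequality holds in $\xi_1$. Therefore, almost everywhere,
$$\partial_{\xi_1}U=p_1,\qquad\nabla_{x_1}U=-g_1,\qquad\text{where }g_i:=p_i\nabla e(x_i).\tag{11}$$

Let $\tilde p_i$ be $p_i$ clipped at the level $C\kappa$ of Lemma B.6. Define
$$b_i=\omega(\xi_i)\,\tilde p_i\,\nabla e(x_i)\in\mathbb R^d,\qquad M=\frac1n\sum_ib_i\,\chi(x_i)^\top .$$
By (11), $M$ is a symmetric function of the samples and does not depend on the choice of minimizer.

**Lemma B.8.** $M$ is stable.

*Proof.* *Step 1: $p_1$ is stable.* Keep $\hat\mu$ fixed and replace $D$ by $D^s$. The residual vector moves by $O(s)$ in $\|\cdot\|_n$, in every moment, since $\|X^s-X\|_{\rm op}=O(s\sqrt n)$. As $D$ and $D^s$ have the same law, $\hat\mu$ is $O(s)$-suboptimal for $D^s$ in expectation. By strong convexity of the loss, its residuals on $D^s$ are within mean squared distance $O(s)$ of the optimal ones. Exchangeability gives the claim.

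*Step 2: $U$ is stable.* If $\mu^-$ minimizes $\mathcal L^-$, then $U$ vanishes at $\xi_1=\xi^-:=f_{\mu^-}(x_1)-f_\star(x_1)$, and $\xi^-$ has bounded moments. When $|\xi_1|,|\xi^-|\le R'$, convexity gives
$$U=\int_{-R'}^{\xi_1}p_1(t)_+\,dt+\int_{\xi_1}^{R'}p_1(t)_-\,dt ,$$
where $p_1(t)$ is the value of $p_1$ at $\xi_1=t$. The Gaussian density is bounded below on $[-R',R']$. So Step 1 controls the change in $U$ when all coordinates except $\xi_1$ are perturbed, and the remaining event is negligible as $R'\to\infty$. Perturbing $\xi_1$ changes $U$ by $O(s)$, by (11).

*Step 3: $g_1$ is stable.* Let $x'$ be a fresh Gaussian vector, $x^t=x_1\cos t+x'\sin t$, and
$$Z=U(x^t,\xi_1)-U(x_1,\xi_1)+t\,g_1\cdot x' .$$
Taylor's formula gives
$$|e(x^t)-e(x_1)-t\nabla e(x_1)\cdot x'|\le Ct^2\int\big(|u\cdot x_1|+|u\cdot x'|+|u\cdot x'|^2\big)\,d(\hat\mu+\mu_\star).$$
The right side is $O(t^2)$ in $L^2$. For the term in $x_1$, this follows from exchangeability and $P_n(u\cdot x)^2\le\|X\|_{\rm op}^2/n$.

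By (10), $\mathbb EZ_+=O(t^2)$. Since $\mathbb EZ=0$, we get $\mathbb E|Z|=O(t^2)$. Integrating (11) along the path $x^t$, whose velocity is independent of its position, gives $\|Z\|_{L^4}=O(t)$. By interpolation, $\|Z\|_{L^2}=O(t^{4/3})$. Bessel's inequality in $x'$ now yields
$$\big\|g_1+t^{-1}\mathbb E_{x'}[U(x^t,\xi_1)\,x']\big\|_{L^2}=O(t^{1/3}).$$
The map $U\mapsto\mathbb E_{x'}[U(x^t,\xi_1)x']$ is an $L^2$ contraction that does not raise polynomial degree. Hence $g_1$ is stable.

*Step 4.* The vector $b_1$ is $g_1$ times a bounded Lipschitz function of $(\xi_1,p_1)$, so it is stable. Let $\chi(X)$ be the matrix with rows $\chi(x_i)$. We have $\|P_n[b\chi^\top]\|_F\le\|b\|_n\|\chi(X)\|_{\rm op}/\sqrt n$, and $\|\chi(X^s)-\chi(X)\|_{\rm op}=O(s\sqrt n)$. The lemma follows. ∎

### B.7 Upper bound

We show that $M$ is close to $\bar\omega\Theta$, and also that $M$ is small.

**$M$ is close to $\bar\omega\Theta$.** Let $M_0$ be defined like $M$, with $\psi(\xi_i)$ in place of $\tilde p_i$. On $\mathcal W$ we have $|\tilde p-\psi|\le\min\{|p-\psi|,C\kappa\}$. Lemmas C.3 and B.7 give
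$$\|M-M_0\|_F\lesssim P_nY+\kappa/\sqrt\alpha .$$
Next, $M_0-\bar\omega\Theta=\int u\,F(u)^\top d(\hat\mu-\mu_\star)$, where
$$F(u)=P_n[\omega(\xi)\psi(\xi)\sigma'(u\cdot x)\chi]-\bar\omega\,P[\sigma'(u\cdot x)\chi].$$

The weights $\omega(\xi_i)\psi(\xi_i)$ are independent of $X$ and bounded by $C\kappa$. Lemma C.1(b) therefore gives $\sup_u\|F(u)\|\lesssim\kappa/\sqrt\alpha$. For the first block of $\chi$, apply it to $\sigma'(s_1)s_2$. For the second, test against a finite net of unit vectors in $\mathbb R^{m_\star}$ and clip each resulting polynomial at $L^C$; by hypercontractivity, clipping costs at most $\kappa/\alpha$. With (7), we obtain
$$\|M-\bar\omega\Theta\|_F\lesssim P_nY+\kappa\vartheta .\tag{12}$$

**$M$ is small.** Fix $j$ and let $\Gamma=\Pi_jM$. Let $\bar\Gamma=\mathbb E_1\Gamma$, where $\mathbb E_i$ integrates out sample $i$. Since $\Gamma$ is symmetric and has degree at most $j$, we have $\|\Gamma-\bar\Gamma\|_{L^2}^2\le(j/n)\|\Gamma\|_{L^2}^2$. We claim that
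$$\mathbb E\|(\Gamma-\bar\Gamma)\chi(x_1)\|^2\le\frac C\alpha\|\Gamma\|_{L^2}^2+o(1).\tag{13}$$

The second block of $\chi$ has fixed dimension, so it contributes $o(1)$ by hypercontractivity. For the first block we use the Gaussian divergence $\delta A=x\cdot A-\operatorname{div}A$. It is the adjoint of the gradient and satisfies
$$\mathbb E(\delta A)^2\le\mathbb E\|A\|^2+\mathbb E\|\nabla A\|_F^2 .\tag{14}$$
Let $v\in\mathbb R^d$ be a row of the first block of $\Gamma$, and let $\theta_i=\operatorname{div}_{x_i}v$. Then
$$(v-\mathbb E_iv)\cdot x_i=\delta_{x_i}(v-\mathbb E_iv)+\theta_i .$$
By (14), the second moments of the first terms sum to at most $2j\,\mathbb E\|v\|^2$.

Let $\delta^{(a)}$ be the Gaussian divergence in the $a$-th column of $X$. Using (14) again,
$$\mathbb E\|\theta\|^2=\sum_{a=1}^d\mathbb E[v_a\,\delta^{(a)}\theta]\le\|v\|_{L^2}\sqrt{(d+j)\,\mathbb E\|\theta\|^2}.$$
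Hence $\sum_i\mathbb E((v-\mathbb E_iv)\cdot x_i)^2\le(2d+6j)\,\mathbb E\|v\|^2$. Summing over the rows and using exchangeability proves (13).

Now set $A(x)=\bar\Gamma\chi(x)$. This vector field is independent of the first sample. Since $\|b_1\|_{L^2}\lesssim\kappa$, (13) gives
$$\|\Gamma\|_{L^2}^2=\mathbb E\langle M,\Gamma\rangle=\mathbb E[b_1\cdot\Gamma\chi(x_1)]\le\mathbb E[b_1\cdot A(x_1)]+\frac{L^C\kappa}{\sqrt\alpha}\|\Gamma\|_{L^2}+o(1).\tag{15}$$
Integrate by parts in $x_1$ and then in $\xi_1$, using (11):
$$\mathbb E[\omega(\xi_1)\,g_1\cdot A]=-\mathbb E[\omega(\xi_1)\,U\,\delta A]=-\mathbb E[\Omega(\xi_1)\,p_1\,\delta A]=-\mathbb E\big[\Omega(\xi_1)\,(p_1-\psi(\xi_1))\,\delta A\big].$$
The last equality holds because $\delta A(x_1)$ is centered given all the other variables. Since $|p_1-\tilde p_1|\le|p_1-\psi(\xi_1)|$ on $\mathcal W$, we get
$$\mathbb E[b_1\cdot A]\le C\,\mathbb E\big[Y_1(\|A\|+|\delta A|)\big].$$

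Given the other samples, $A$ and $\delta A$ are polynomials in $x_1$ of degree at most $\ell$. By (14), their $L^2$ norms are at most $\sqrt\ell\,\|\bar\Gamma\|_F$. Also $\|Y_1\|_{L^2}\lesssim\sqrt\alpha/\lambda$, by (7). By hypercontractivity, the event $\{\|A\|+|\delta A|>L^C\|\bar\Gamma\|_F\}$ contributes at most $\|\Gamma\|_{L^2}/\alpha$. Its complement contributes at most
$$L^C\,\mathbb E[Y_1\|\bar\Gamma\|_F]=L^C\,\mathbb E[(P_nY)\|\Gamma\|_F]+o(1).$$
Insert these bounds in (15), and let $d\to\infty$ and then $j\to\infty$. Lemma B.8 yields
$$\|M\|_{L^2}\lesssim\|P_nY\|_{L^2}+\kappa/\sqrt\alpha .\tag{16}$$

**Conclusion.** Combine (9), (12) and (16) with $\bar\omega\ge c\kappa$. For some $C_2$ and every $T\ge T_0$,
$$\|\rho\|_{L^2}\le L^{C_2}\Big(T\sqrt{\varepsilon\,(\varepsilon+\|\rho\|_{L^2})}+\frac{\|\rho\|_{L^2}}T\Big).$$
Taking $T=\max\{T_0,2L^{C_2}\}$ proves (6). ∎

### B.8 Lower bound

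Let $\eta=1/(\lambda\sqrt\alpha)$ and let $C_3$ be a large constant. If $\eta\ge L^{-C_3}$, then $\varepsilon^2\lesssim\mathsf r(1/\alpha)$ and Theorem 3.1 suffices. Assume therefore that $\eta<L^{-C_3}$.

Then $\kappa=1/\lambda$, and $\sup_u|\langle\xi,\phi_u\rangle_n|\le\lambda/2$ by Lemma C.1(a). Hence $\mathcal L(\hat\mu)\ge\|\xi\|_n^2/(2\lambda)+B/2$. Comparing with the measure $\sum_{k\le K}a_k\delta_{w_k}$ gives
$$B\le2\sqrt K+C\varepsilon^2/\lambda\le C\varepsilon/\lambda .$$

Suppose that $\rho\le c\,\varepsilon$ with $c$ small. Let $\theta_k=\min\{a_k/\lambda,\lambda/a_k\}$ and $\nu=\sum_k\theta_k\,\hat\mu|_{\mathcal C_k}$. Then $\lambda\theta_ka_k=\min\{a_k^2,\lambda^2\}$, and both $\lambda\theta_k$ and $a_k\theta_k$ are at most $\min\{a_k,\lambda\}$. Lemma B.3 gives $\lambda|\nu|\ge\varepsilon^2/2$. It also gives $\|S_\nu\|_F\le C\varepsilon$, since $uu^\top\preceq2w_kw_k^\top+2\tilde u\tilde u^\top$ on $\mathcal C_k$.

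Since $|\nu|\le B$, Lemma C.2 and (2) yield $\|f_\nu\|_n\lesssim\varepsilon$ and $\|e\|_n\lesssim\rho+\eta\varepsilon$. On the support of $\hat\mu$ we have $\langle\xi-e,\phi_u\rangle_n=\lambda$. Therefore
$$\frac{\varepsilon^2}4\le\frac{\lambda|\nu|}2\le-\langle e,f_\nu\rangle_n\lesssim\varepsilon\,(\rho+\eta\varepsilon).$$
For $C_3$ large, this forces $\varepsilon\lesssim\rho$. The same conclusion is immediate when $\rho>c\,\varepsilon$. Since $\rho\le\sqrt\ell\,\|e\|_P$, the proof of Theorem 3.2 is complete. ∎

## Appendix C. Useful results on empirical processes

We keep the conventions of Section B.1 and write $z=(w_k\cdot x)_{k\le m_\star}$.

**Lemma C.1.** Let $q$ be independent of $X$, with $\|q\|_n=O(1)$.

(a) If $\varphi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then
$$\sup_{\|u\|=1}\big|P_n\big[q\,(\varphi(u\cdot x)-P\varphi(u\cdot x))\big]\big|\le C\|q\|_n/\sqrt\alpha,$$
both in expectation over $X$ and with probability tending to one.

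(b) Suppose that $|\varphi(z,0)|\le1$ and $|\varphi(z,s)-\varphi(z,s')|\le(1+\|s\|+\|s'\|)\|s-s'\|$ for $s,s'\in\mathbb R^2$. Put $\varphi_{u,u'}(x)=\varphi(z,(u\cdot x,u'\cdot x))$. With probability at least $1-Ce^{-cd}$,
$$\sup_{\|u\|,\|u'\|\le1}\big|P_n[q\,(\varphi_{u,u'}-P\varphi_{u,u'})]\big|\lesssim\frac{\|q\|_n}{\sqrt\alpha}+\frac{\|q\|_\infty}\alpha .$$

*Proof.* Part (a) follows from symmetrization, the contraction principle and Gaussian concentration.

In (b), the variables $\varphi_{u,u'}$ are sub-exponential with parameter $C$. Apply Bernstein's inequality on a net of mesh $\alpha^{-2}$, which has at most $e^{CdL}$ points. On the event $\|X\|_{\rm op}\le3\sqrt n$, the discretization error is at most $C\|q\|_\infty\alpha^{-2}$. ∎

The next lemma uses the sampling argument of Schapire et al. (1998).

**Lemma C.2.** Fix a bounded Lipschitz function $\varphi:\mathbb R^2\to\mathbb R$ depending only on $\sigma$, and let $h_0\in\{0,-f_\star\}$. Consider all functions $h=h_0+\int\varphi(u\cdot x,u'\cdot x)\,d\pi$, where $\pi$ is a signed measure on pairs of unit vectors, with total variation $b$. Simultaneously for all such $h$ and all $t>0$,
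$$P_n(|h|>t)\le2P(|h|>t/2)+L^C\,\frac{1+b^2/t^2}\alpha,\qquad\|h\|_n^2\le8\|h\|_P^2+L^C\,\frac{1+b^2}\alpha .$$

*Proof.* For the first bound we may assume $t\ge b/\sqrt\alpha$. Draw $j=\lceil CLb^2/t^2\rceil$ points from $|\pi|/b$ and round them to a net of mesh $\alpha^{-2}$. Replacing $\pi$ by these points, with weights $\pm b/j$, defines a function $h'$.

Hoeffding's inequality controls the sampling error at each $x$, and Markov's inequality controls the rounding error. So for some draw, $|h-h'|\le t/4$ outside a set of $(P_n+P)$-mass at most $C/\alpha$.

For a given $j$, the family of all sets $\{|h'|>s\}$ has growth function at most $e^{CjdL}n^C$. The Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) then gives $P_n(E)\le2P(E)+CjL/\alpha$ for every set $E$ in the family. Only $O(1)$ values of $j$ occur. Taking $s=3t/4$ proves the first bound.

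For the second, integrate the first against $2t\,dt$ from $(1+b)/\sqrt\alpha$ to $C(L+b)$. Larger values of $|h|$ require $|f_\star|>CL$. They contribute at most $(1+b^2)/\alpha$, since $f_\star$ is sub-Gaussian with parameter $C$. ∎

**Lemma C.3.** Simultaneously for all vectors $b_1,\dots,b_n\in\mathbb R^d$,
$$\|P_n[b\,\chi^\top]\|_F\lesssim P_n\|b\|+\|b\|_n/\sqrt\alpha .$$

*Proof.* By duality and Cauchy–Schwarz, it suffices to show that $P_n(\|A\chi\|^2-L^C)_+\lesssim1/\alpha$ for all matrices with $\|A\|_F=1$. The function $\|A\chi\|^2$ is a convex combination of squares $(v\cdot\chi)^2$ with $\|v\|=1$. By convexity we may treat a single square, and each block of $\chi$ separately.

For the first block, let $X_I$ consist of the rows in $I$. A union bound gives $\|X_I\|_{\rm op}^2\le C(d+|I|\log(en/|I|))$ for all $I$. Hence
$$\sum_i\big((v\cdot x_i)^2-CL\big)_+\le\max_I\big(\|X_I\|_{\rm op}^2-CL|I|\big)\le CLd .$$
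For the second block, use the uniform law of large numbers on the unit sphere of $\mathbb R^{m_\star}$, followed by hypercontractivity. ∎
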